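\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[dvipsnames]{xcolor}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{mdframed}
\usepackage[colorlinks=true,citecolor=Periwinkle,linkcolor=Brown]{hyperref}
\mdfdefinestyle{hl}{linecolor=Apricot!80,backgroundcolor=Apricot!9}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\esc}{\varepsilon_{\mathrm{score}}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\tO}{\widetilde{O}}

\title{FZE: high-accuracy diffusion density estimation\\ at the cost of a few Jacobians}
\author{Claude}
\date{Autonomous unpublished manuscript}

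\begin{document}
\maketitle

\begin{abstract}
A diffusion model supplies scores, while likelihood evaluation and inference-time control call for marginal densities.
Existing conversions either compute a divergence at every step, at $d$ score evaluations each in dimension $d$, or avoid the divergence and converge only polynomially, as the Radon--Nikodym estimator does.
We introduce the \textsc{Fisher-Zero Estimator} (FZE).
For a perfect diffusion model of any distribution with finite second moment, it returns the log-density to accuracy $\eps$ from $O(d\log^2(d/\eps))$ score evaluations, for data of polynomial scale.
All evaluations can be made in one parallel round, and the dependence on $d$ is optimal up to logarithms.
The main observation is that the singularities of the divergence term in complex time can be located, and their residues determined, without computing any divergence.
We extend FZE to scores with $L^2$ error $e^{-\tO(P)}$, where it costs $\tO(d^{3/2}/\sqrt P)$ evaluations for $P\le d$.
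Additionally, for bounded data without very thin tails, we show that $\tO(\sqrt d)$ exact scores suffice, with no divergence at all.
\end{abstract}

\section{Introduction and Background}

Diffusion models \citep{ho2020,song2021} generate data by reversing a noising process.
Let $X\sim\pi$ be the data in $\R^d$, and let $\varphi_t$ be the density of $\gN(0,tI)$.
We use the variance-exploding process, with marginals and scores
\begin{equation}
p_t=\pi*\varphi_t,\qquad s_t=\nabla\log p_t .
\end{equation}
Variance-preserving processes and Gaussian flow matching differ from it by a known rescaling.
We choose units in which the smallest noise level of interest is $t=1$.
One \emph{evaluation} returns $s_t(y)$ at a chosen $y\in\R^d$ and $t\geq1$.

Many uses of the model require the value $p_1(x)$ itself.
Examples are likelihood evaluation, free-energy estimation, and the importance weights used to anneal or compose models \citep{skreta2025fkc,he2025}.
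The probability flow ODE gives this value as a time integral of $\nabla\cdot s_t$ \citep{chen2018,song2021}, so every step of the solver pays for a Jacobian.
Random trace estimates \citep{grathwohl2019} and variational formulas \citep{huang2021,kong2023,chewi2025} replace that cost with Monte Carlo error.
The It\^o density estimator \citep{karczewski2025,skreta2025ito} and the Radon--Nikodym estimator \citep[RNE,][]{he2025} use one evaluation per step.
For a perfect model they are exact in continuous time, but the discretisation bound of \citet{he2025} is $O(\sqrt{\Delta t})$, which corresponds to order $\eps^{-2}$ steps.

For \emph{sampling}, the analogous questions now have answers.
The dependence on $1/\eps$ can be made polylogarithmic \citep{chen2026a,gatmiry2026}, and $\widetilde\Theta(\sqrt d)$ evaluations are necessary and sufficient for polynomially accurate scores \citep{xun2026,chen2026b}.
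These samplers do not return a density.
Even if a Jacobian at each of their steps were enough to supply one, the total would be of order $d^{3/2}$.
We ask whether high accuracy really requires a divergence at every step.

\paragraph{Our contributions.} We show that polylogarithmically many divergences are enough.
\begin{itemize}[leftmargin=*]
\item For a perfect model, FZE computes $\log p_1(x)$ with $\tO(d)$ evaluations and polylogarithmic dependence on $1/\eps$ (Theorem~\ref{thm:perfect}). This holds at \emph{every} point with $p_1(x)\ge e^{-\tO(d)}$, without smoothness, log-concavity or bounded support. An elementary $\Omega(d)$ bound shows that it is optimal up to logarithms. To our knowledge, no earlier estimator is both nearly linear in $d$ and polylogarithmic in $1/\eps$.
\item For an imperfect model, FZE exchanges score accuracy for evaluations (Theorem~\ref{thm:imperfect}).
\item For bounded data we give an exact density identity that contains neither a divergence nor a stochastic integral. When the support has no very thin parts, it can be evaluated at a cost sublinear in $d$ (Theorem~\ref{thm:bounded}).
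\end{itemize}
Throughout, $C$ and $c$ are positive absolute constants, $0<\eps\le1/2$, and $R\ge1$.
The notation $\tO$ hides powers of $\log(dR/\eps)$, where $R$ is the scale of the data.

\section{Methods}\label{sec:methods}

At a fixed point $y$, the heat equation gives
\begin{equation}\label{eq:heat}
\partial_t\log p_t(y)=\tfrac12\big(\nabla\cdot s_t(y)+\|s_t(y)\|^2\big).
\end{equation}
Since $p_T$ is nearly Gaussian for large $T$, integrating \eqref{eq:heat} gives the density.
Each quadrature node costs $d+1$ evaluations.
The number of nodes is governed by the singularities of the integrand, which are the \emph{complex} times at which $p_t(y)=0$.
If $p_t(y)$ is read as a partition function at temperature $t$, these are its Fisher zeros \citep{fisher1965}.
For general data they may lie close to the real axis, and this forces short steps.

Now compare the integrand with two cheap functions.
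Suppose $z(y)$ is a zero of multiplicity $k$, and let $v=\partial_uz(y)$ be its velocity as $y$ moves in a direction $u$.
Near $t=z$, to leading order,
\begin{equation}\label{eq:poles}
\partial_t\log p_t\approx\frac{k}{t-z},\qquad
\partial_u\log p_t\approx\frac{-kv}{t-z},\qquad
\partial_u^2\log p_t\approx\frac{-kv^2}{(t-z)^2}.
\end{equation}
The last two functions together cost two evaluations per noise level.
Provided $v\neq0$, they reveal both the position $z$ and the residue $k=(kv)^2/(kv^2)$ of the first.
We can therefore subtract the singularities of \eqref{eq:heat} before paying for any divergence.

\begin{mdframed}[style=hl]
\textbf{Fisher-Zero Estimator (FZE).} To compute $\log p_{t'}(y)-\log p_t(y)$ over a window $[t,t']$:
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item Perturb $y$ slightly at random, and draw a random direction $u$.
\item Evaluate $\partial_u\log p$ and $\partial^2_u\log p$ at Chebyshev nodes in time, and fit a rational function to each.
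\item Cover a complex neighbourhood of the window by a fine random grid. In each cell, with centre $\gamma$, obtain the number $k_\gamma$ of zeros from two contour integrals of the fits.
\item Integrate $\sum_\gamma k_\gamma/(\,\cdot-\gamma)$ in closed form. Integrate the remainder of \eqref{eq:heat} by Gauss--Legendre quadrature with logarithmically many nodes.
\end{enumerate}
\end{mdframed}
Appendix~\ref{app:window} specifies all parameters.

\subsection{FZE for a Perfect Diffusion Model}

The cost depends on the point $x$ through its surprisal
\[
S(x)=-\log\E_\pi e^{-\|x-X\|^2/2}=-\log p_1(x)-\tfrac d2\log2\pi\ \geq0 .
\]

\begin{mdframed}[style=hl]
\begin{theorem}[Perfect model]\label{thm:perfect}
Let $\pi$ be any distribution on $\R^d$ and $x$ any point.
Suppose we are given $S\ge S(x)$ and $R^2\ge\E_\pi\|X-x\|^2$, and put $L=\log(2(d+S)R/\eps)$.
With probability at least $1-\eps$, FZE returns $\log p_1(x)$ to additive error $\eps$ using
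\[
O\big((d+S)L^2\big)
\]
exact score evaluations.
This count includes $O(L^2)$ divergences.
All evaluation points are chosen before any score is seen.
\end{theorem}
\end{mdframed}

For $x\sim p_1$, the Gaussian maximum-entropy bound gives $\E S(x)\le\frac d2\log(e+e\,\E\|X\|^2/d)$.
The cost at a typical point is thus $\tO(d)$.
No estimator can do substantially better, even at constant accuracy.

\begin{proposition}[Optimality]\label{prop:lower}
Suppose an adaptive randomised algorithm uses exact scores to return $\log p_1(x)$ to error $0.1$, with probability $2/3$ over $x\sim p_1$ and its own randomness, for every centred Gaussian $\pi$ with covariance at most $I$.
For large $d$, it needs at least $cd$ evaluations.
\end{proposition}

\paragraph{Inference-time control.}
Annealing, products and classifier-free guidance all have targets of the form $q\propto\prod_i(p_1^{(i)})^{\beta_i}$.
Samples from such a target are usually atypical for each $p^{(i)}_1$, so a guarantee on average over $p_1^{(i)}$ says little about them.
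Theorem~\ref{thm:perfect} is pointwise.
At any particle where the model densities are at least $e^{-\tO(d)}$, it gives the unnormalised $\log q$ to error $\eps\sum_i|\beta_i|$ with $\tO(d)$ evaluations per model.
The particle may come from any proposal, including a deterministic one.

\subsection{FZE for an Imperfect Diffusion Model}

Now suppose that evaluations return a measurable field $\hat s$ satisfying the usual assumption
\begin{equation}\label{eq:l2}
\sup_{t\ge1}\ t\,\E_{p_t}\|\hat s_t-s_t\|^2\le\esc^2 .
\end{equation}
The rational fit amplifies errors exponentially in the number of zeros near the window.
At a typical point, a window of relative width $\sqrt{P/d}$ has $O(P)$ such zeros.
Shorter windows therefore tolerate larger errors.

\begin{mdframed}[style=hl]
\begin{theorem}[Imperfect model]\label{thm:imperfect}
Let $\E_\pi\|X\|^2\le R^2$, $L=C\log(2dR/\eps)$ and $L\le P\le d$.
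Assume \eqref{eq:l2} with $\esc\le e^{-CPL}$.
With probability at least $0.99$ over $x\sim p_1$ and its own randomness, FZE returns $\log p_1(x)$ to additive error $\eps$ using
\[
O\big(d^{3/2}P^{-1/2}L^2\big)
\]
evaluations of $\hat s$, all in one parallel round.
\end{theorem}
\end{mdframed}

At $P=d$ the cost is $O(dL^2)$.
The field $\hat s$ need not be a gradient, or even continuous.

\subsection{Removing the Divergence for Bounded Data}

Proposition~\ref{prop:lower} relies on Gaussian tails.
If the support is compact, we can instead move $y$ so far away that the posterior collapses to a point, where changing the noise level is free.
Let $\mu_t(y)=y+ts_t(y)$ be the denoiser.
For almost every $u$, the function $u\cdot a$ has a unique maximiser $a^\star$ on the support, and
\begin{equation}\label{eq:escape}
\log\frac{p_1(x)}{p_T(x)}=\log\frac{\varphi_1(x-a^\star)}{\varphi_T(x-a^\star)}
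+\int_0^\infty u\cdot\big[\mu_T(x+\lambda Tu)-\mu_1(x+\lambda u)\big]\dd\lambda .
\end{equation}
Here $a^\star=\lim_{\lambda\to\infty}\mu_1(x+\lambda u)$.
Call $\pi$ \emph{$H$-thick}, for $H\geq1$, if $\pi(B(a,r))\ge(r/e)^H$ for all $a$ in its support and all $0<r\le1$.

\begin{mdframed}[style=hl]
\begin{theorem}[No divergence]\label{thm:bounded}
Let $\pi$ be $H$-thick and supported in $B(x,R)$, and put $L=\log(2dRH/\eps)$.
With probability at least $1-\eps$, adaptive quadrature of \eqref{eq:escape} returns $\log p_1(x)$ to additive error $\eps$ using $O\big((\sqrt{HL}+R)L^2\big)$ exact score evaluations.
\end{theorem}
\end{mdframed}

For example, take $x$ and the data in a cube of constant side.
A Boltzmann distribution on the cube whose energy varies by $O(d)$ has $H=O(d\log d)$.
So does a quantised distribution whose atoms have mass at least $e^{-O(d)}$.
In both cases the cost is $\tO(\sqrt d)$, which is less than a single Jacobian.

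\section{Resolving the Zeros and Convergence Analysis}\label{sec:analysis}

The expansions in \eqref{eq:poles} leave two difficulties.
A zero with very small velocity would be invisible to the cheap functions.
Also, nearby zeros may be too close to separate.
Contour integrals around such a cluster give approximately $\sum_jv_j$ and $\sum_jv_j^2$, and in general these do not determine its size.

Both difficulties disappear after the random perturbation of $y$.
An algebraic function has a moderate logarithmic derivative at a random point.
Applied to the difference of two zeros, this shows that \emph{nearby zeros move together}.
Consequently, if one zero were nearly still, the spatial derivatives of $\log p$ would be moderate on a tiny circle around it.
The time derivative must be large on that circle, which contradicts \eqref{eq:heat}.
Hence \emph{every zero moves}.
These two facts imply that $(\sum_jv_j)^2/\sum_jv_j^2$ rounds to the size of the cluster, however the zeros are arranged inside it.

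We state the resulting guarantee for one window. Fix $\rho=10^5$ and $w_0=10^{-7}$.

\begin{definition}\label{def:regular}
Let $0\le w\le w_0$, $D\ge\max(d,100)$ and $\max(1,dw^2)\le P\le2D$.
Let $W=(y-X)/\sqrt t$, where $X$ follows the posterior proportional to $\varphi_t(y-\cdot)\pi$.
The window $(y,t,w)$ is \emph{$(D,P)$-regular} if
\begin{equation}\label{eq:regular}
\E e^{\|W\|^2/4}\le e^D,\qquad \E e^{2\rho w|\|W\|^2-d|}\le e^P .
\end{equation}
\end{definition}

\begin{proposition}[One window]\label{prop:window}
Let $(y,t,w)$ be $(D,P)$-regular, and let $M\ge\max(C,D^2)$.
FZE makes $O((d+P)\log M)$ non-adaptive evaluations, including $O(\log M)$ divergences.
They lie at times in $[t,(1+w)t]$, at offsets from $y$ that have norm at most $\sqrt{t/D}$ and are drawn independently of $y$.
Outside an event of probability $1/M$, if every evaluation has error at most $M^{-CP}/\sqrt t$, then the output is within $1/M$ of
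\[
\log p_{(1+w)t}(y)-\log p_t(y).
\]
\end{proposition}

All proofs are in Appendix~\ref{app:proofs}.

\section{Conclusion}

For a perfect diffusion model, a marginal density costs $\widetilde\Theta(d)$ score evaluations, whether one wants it to a tenth of a nat or to any inverse-polynomial accuracy.
Divergences are needed only for the slowly varying part of the density.
The rapidly varying part is carried by Fisher zeros, and the heat equation makes each of them visible in the score.
Appendix~\ref{app:limits} describes the limits of these results.

\appendix

\section{Limitations}\label{app:limits}
(1) The nearly linear cost requires exponentially accurate scores.
At the accuracy of trained networks we claim no advantage over RNE.
(2) We count score evaluations in exact arithmetic. The constants are large, and we report no experiments.
(3) We prove a matching lower bound for Theorem~\ref{thm:perfect} when $S=\tO(d)$, and for Theorem~\ref{thm:imperfect} when $P=d$.
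We do not prove that the other cases, or Theorem~\ref{thm:bounded}, are optimal.
(4) The analysis uses Gaussian noising. Unlike RNE, it does not cover general bridges or jump processes.

\section{Connection Between FZE and Other Approaches}
Zero-free regions are a standard route to computing partition functions \citep{barvinok2016}, and smoothness in time underlies the samplers of \citet{gatmiry2026} and \citet{chen2026b}.
FZE works in regions that contain zeros, and divides them out.
Its fitting step follows the classical proof that Pad\'e approximants converge outside a small set \citep{nuttall1970,pommerenke1973}.
Counting zeros by contour integration is also classical \citep{delves1967}.
That method needs the logarithmic derivative in the contour variable, which here is the expensive quantity \eqref{eq:heat}.
Our contribution is to count from the motion of the zeros, and to prove that this is always possible (Lemma~\ref{lem:motion}).
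Lemma~\ref{lem:algebraic} is a form of a known bound for zero-free multivalent functions \citep{hayman1994}.

Proposition~\ref{prop:lower} uses the rotation-invariance argument familiar from matrix--vector query complexity \citep{sun2019}.
Identity~\eqref{eq:escape} combines Bayes' rule at a convenient point \citep{chib1995} with path sampling \citep{gelman1998}.
Its square-root number of intervals parallels the adaptive cooling schedules of \citet{svv2009}.
The idea of choosing the path freely in a density-ratio identity is taken from \citet{he2025}.

\section{Proofs}\label{app:proofs}

We repeatedly use the following fact about quadrature.
\begin{quote}
(Q) Let $g$ be holomorphic and bounded by $B$ on the disc of radius $2\ell$ about the midpoint of an interval of length $\ell$. The $J$-point Gauss--Legendre rule integrates $g$ over the interval with error at most $C\ell B\,16^{-J}$.
\end{quote}
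Indeed, the rule has positive weights and is exact for the Taylor polynomial of degree $2J-1$.

\subsection{The Density in Complex Time}

For a regular window define
\[
f(b,\zeta)=\frac{p_{(1+w\zeta)t}\big(y+\sqrt{t/D}\,b\big)}{p_t(y)},\qquad
\Omega=\{(b,\zeta)\in\C^d\times\C:\ \|b\|\le4,\ |\zeta|\le\rho\}.
\]
The Gaussian kernel is continued using the bilinear dot product.
At real points, $\nabla_b\log f$ is $\sqrt{t/D}$ times a score. Our goal is $\log f(0,1)$.

\begin{lemma}\label{lem:local}
The function $f$ is holomorphic near $\Omega$. With $n_0=\lceil CP\rceil$ it satisfies:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $|f|\le e^{n_0}$ on $\Omega$, and $f\ge e^{-n_0}$ at the real points of $\Omega$;
\item $\partial_\zeta f=\frac{wD}2\Delta_bf$;
\item if $(b,\zeta)$ is real with $\|b\|\le1$ and $\zeta\in[0,1]$, then $|f(b',\zeta')/f(b,\zeta)-1|\le\frac12$ for all complex $(b',\zeta')$ with $\|b'-b\|+D|\zeta'-\zeta|\le c$.
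\end{enumerate}
\end{lemma}

\begin{proof}
Put $\xi=w\zeta$ and $\beta=b/\sqrt D$, so that $|\xi|\le1/100$. Then $f=\E e^\Psi$, where
\[
\Psi=\frac d2\Big(\frac{\xi}{1+\xi}-\log(1+\xi)\Big)+\frac{\xi\,(\|W\|^2-d)}{2(1+\xi)}-\frac{\beta\cdot W+\beta\cdot\beta/2}{1+\xi}.
\]
On $\Omega$ we have
\[
|\Psi|\le CP+\rho w\big|\|W\|^2-d\big|+3\|W\|^2/D\le CD+\|W\|^2/8 .
\]
Holomorphy follows from \eqref{eq:regular} by domination.
Jensen's inequality gives $\E e^{6\|W\|^2/D}\le e^{24}$, so Cauchy--Schwarz gives $\E e^{|\Psi|}\le e^{CP}$.
This proves (i), since $\E e^\Psi\ge1/\E e^{-\Psi}$ at real points.
Part (ii) is the heat equation.

For (iii), let $\widetilde\E$ denote expectation after tilting by $e^{\Psi(b,\zeta)}$.
The bounds above give $\widetilde\E e^{\|W\|^2/8}\le e^{CD}$.
Put $\theta=\|b'-b\|+D|\zeta'-\zeta|$.
The increment $U=\Psi(b',\zeta')-\Psi(b,\zeta)$ satisfies $|U|\le C\theta(1+\|W\|^2/D)$.
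For small $\theta$, Jensen's inequality yields $|\widetilde\E e^U-1|\le\widetilde\E e^{|U|}-1\le e^{C\theta}-1$.
\end{proof}

By (iii) and Cauchy's estimates, the first three derivatives of $\log f$ in any unit $b$-direction are bounded by $C$ at those real points.

\subsection{Algebraic Functions at a Random Point}

\begin{lemma}\label{lem:algebraic}
Let $Q(\lambda,\omega)$ be a nonzero complex polynomial of total degree at most $K$.
There is a set $\mathcal E\subset\C$ of at most $3K^2$ points with the following property.
If $\mathrm{dist}(\lambda_0,\mathcal E)\ge r$, and $g$ is holomorphic near $\lambda_0$ with $Q(\lambda,g(\lambda))\equiv0$, then
\[
|g'(\lambda_0)|\le CKr^{-1}|g(\lambda_0)|.
\]
\end{lemma}

\begin{proof}
For each irreducible factor $Q_1$ that involves both variables, put into $\mathcal E$ the zeros of its leading coefficient in $\omega$, of its discriminant in $\omega$, and of $Q_1(\cdot,0)$.
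These polynomials are nonzero, and their degrees sum to at most $3K^2$.

We may assume that $g$ is not constant, so that it solves one such factor $Q_1$.
Then $g$ continues holomorphically, and without zeros, to the open disc of radius $r$ about $\lambda_0$.
It takes each value $\omega_0$ at no more than $K$ points, because $Q_1(\cdot,\omega_0)\not\equiv0$.
Write $g=e^h$.
By Bloch's theorem, the image of $h$ contains a disc of radius $cr|h'(\lambda_0)|$.
This disc cannot contain $K+1$ points that are congruent modulo $2\pi i$.
Hence $cr|h'(\lambda_0)|\le\pi K$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:window}}\label{app:window}

Let $N=\lceil C_1n_0\log M\rceil$, where the absolute constant $C_1$ is chosen last.
Call a quantity \emph{negligible} if it is at most $M^{Cn_0}2^{-cN}$, with $C$ and $c$ independent of $C_1$.
For large $C_1$, every negligible quantity below is less than $M^{-200}$.
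Since $P\le2D\le2\sqrt M$, we have $N\le M$ once $M$ exceeds an absolute constant.

The estimator draws $b\sim\gN(0,M^{-6}I)$ and an independent uniform unit vector $u$.
It aborts if $\|b\|>M^{-2}$, which has probability at most $d/M^2\le M^{-3/2}$.
Otherwise, by Lemma~\ref{lem:local}(iii) and $f(0,0)=1$,
\begin{equation}\label{eq:goal}
\log f(0,1)=\int_0^1\partial_\zeta\log f(b,\zeta)\,\dd\zeta+O(M^{-2}).
\end{equation}

\subsubsection{A polynomial surrogate}

For the analysis, let $F$ be the Taylor polynomial of $f$ at the origin of total degree $N-1$, plus $(\zeta/\rho)^N$.
It has real coefficients, total degree $N$, and a constant leading coefficient in $\zeta$.
Each homogeneous term of $f$ is bounded by $e^{n_0}$ on $\Omega$. Hence
\begin{equation}\label{eq:taylor}
|f-F|\le Ce^{n_0}2^{-N}\quad\text{on }\tfrac12\Omega .
\end{equation}
By Cauchy's estimates, the same bound holds on $\frac14\Omega$ for first and second derivatives in unit directions.

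Let $z_1,\dots,z_N$ be the roots of $F(b,\cdot)$, with multiplicity, and put $\Pi(\zeta)=\prod_{|z_j|\le\rho/4}(\zeta-z_j)$.
We have $|F(b,\cdot)|\le2e^{n_0}$ on $|\zeta|\le\rho/2$, and $|F(b,0)|\ge e^{-n_0}/2$.
Jensen's formula therefore gives $2\deg\Pi\le m$, for a known integer $m\le Cn_0$.
On $|\zeta|\le\rho/4$ the quotient $F/\Pi$ has no zeros and, by the maximum principle, is bounded by $2e^{n_0}$.
At the origin its modulus is at least $e^{-Cn_0}$.
Harnack's inequality gives
\begin{equation}\label{eq:minmod}
|F(b,\zeta)|\ge e^{-Cn_0}|\Pi(\zeta)|\qquad\text{for }|\zeta|\le\rho/8 .
\end{equation}
Finally, Lemma~\ref{lem:local}(i), (iii) and \eqref{eq:taylor} show that every $z_j$ has distance at least $c/D\ge1/M$ from $[0,1]$.

\subsubsection{The motion of the zeros}

Almost surely, the discriminant of the squarefree part of $F$ does not vanish at $b$.
So the $z_j$ are holomorphic functions near $b$, some of which may be identical.
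For a direction $e$,
\begin{equation}\label{eq:partial}
\partial_e\log F=-\sum_j\frac{\partial_ez_j}{\zeta-z_j},\qquad
\partial_e^2\log F=-\sum_j\Big[\frac{\partial_e^2z_j}{\zeta-z_j}+\frac{(\partial_ez_j)^2}{(\zeta-z_j)^2}\Big].
\end{equation}

\begin{lemma}\label{lem:motion}
Put $\Lambda=M^{13}$. Outside a further event of probability $CM^{-2}$, the following hold.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item For all $j,l$ and all $e\in\{e_1,\dots,e_d,u\}$,
\[
|\partial_ez_j-\partial_ez_l|\le\Lambda|z_j-z_l|,\qquad|\partial_e^2z_j|\le\Lambda|\partial_ez_j| .
\]
\item Every root with $|z_j|\le20$ satisfies $|\partial_uz_j|\ge M^{-38}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Condition on $e$ and on the component $b^\perp$ of $b$ orthogonal to it.
Let $G(\lambda,\zeta)$ be the squarefree part of $F(b^\perp+\lambda e,\zeta)$, made monic in $\zeta$.
As functions of $\lambda$, the differences $z_j-z_l$ and the velocities $\partial_ez_j$ are respectively roots in $\omega$ of the resultants
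\[
\mathrm{Res}_\zeta\big(G(\lambda,\zeta),G(\lambda,\zeta+\omega)\big),\qquad
\mathrm{Res}_\zeta\big(G,\ \partial_\lambda G+\omega\,\partial_\zeta G\big).
\]
Both have total degree at most $N^2$.
Both are nonzero: up to sign, their leading coefficients in $\omega$ are $1$ and the discriminant of $G$.
Lemma~\ref{lem:algebraic} gives at most $6N^4$ exceptional points.
The coordinate $b\cdot e$ is independent of $b^\perp$ and has density at most $M^3$.
It falls within $M^{-10}$ of an exceptional point with probability at most $12M^{-3}$.
Otherwise both inequalities hold with constant $CN^2M^{10}\le\Lambda$.
A union bound over the $d+1$ directions proves (a).

(b) Put $r_0=M^{-34}$.
We first show that (a) for the coordinate directions forces $\max_i|\partial_{e_i}z_j|>r_0$.
Suppose not.
Choose $r\in[r_0/2,r_0]$ such that the circle $|\zeta-z_j|=r$ has distance at least $r_0/(8N)$ from all $N$ roots.
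On this circle $|z_l-z_j|\le9N|\zeta-z_l|$ for every $l$. Thus
\[
\frac{|\partial_{e_i}z_l|}{|\zeta-z_l|}\le\frac{r_0+\Lambda|z_l-z_j|}{|\zeta-z_l|}\le17N\Lambda,
\qquad
\frac{|\partial_{e_i}^2z_l|}{|\zeta-z_l|}\le17N\Lambda^2 .
\]
By \eqref{eq:partial},
\[
\Big|\frac{\Delta_bF}{F}\Big|\le\sum_i\big(|\partial_{e_i}^2\log F|+|\partial_{e_i}\log F|^2\big)\le CdN^4\Lambda^2 .
\]
By \eqref{eq:minmod}, $|F|\ge M^{-Cn_0}$ on the circle.
Lemma~\ref{lem:local}(ii) and \eqref{eq:taylor} then show that $(\partial_\zeta F-\frac{wD}2\Delta_bF)/F$ is negligible there.
Hence $|\partial_\zeta F/F|\le CM^{32}$ on the circle.
But the circle encloses a root, so the argument principle gives $\max|\partial_\zeta F/F|\ge1/r\ge M^{34}$.
This is a contradiction.

So the real or the imaginary part of $\nabla z_j$ has norm at least $r_0/2$.
This vector depends only on $b$.
Therefore $|u\cdot\nabla z_j|<M^{-4}r_0$ has conditional probability at most $C\sqrt d\,M^{-4}$.
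A union bound over $j$ finishes the proof.
\end{proof}

\subsubsection{Rational fitting}

Put $A=\partial_u\log F(b,\cdot)$ and $B=\partial_u^2\log F(b,\cdot)$, and let $n=\lfloor N/20\rfloor$.
At each of the $n+m+1$ Chebyshev nodes $\zeta_i$ of $[0,1]$, evaluate the score at $b$ and at $b+2^{-N/2}u$.
With a large enough constant in the assumed tolerance, each evaluation gives $\nabla_b\log f$ to error $2^{-N}$.
A finite difference, together with \eqref{eq:taylor} and Lemma~\ref{lem:local}, gives values $\tilde g_i$ of either $g\in\{A,B\}$ with
\[
|\tilde g_i-g(\zeta_i)|\le e^{Cn_0}2^{-N/2}\le e^{Cn_0}1000^{-n}.
\]
The estimator finds real polynomials $U$ and $V$ that minimise $\max_i|U(\zeta_i)-\tilde g_iV(\zeta_i)|$.
The constraints are $\deg U\le n$, $\deg V\le m$, and that the largest coefficient of $V$ has modulus one.
This amounts to $m+1$ linear programs.

Let $V_0$ be $\Pi^2$, normalised in the same way.
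By \eqref{eq:minmod}, $V_0g$ is holomorphic and bounded by $e^{Cn_0}$ on $|\zeta|\le1000$.
Its Taylor polynomial $U_0$ of degree $n$ satisfies
\[
|U_0-V_0g|\le e^{Cn_0}(|\zeta|/1000)^n\qquad\text{for }|\zeta|\le20 .
\]
The pair $(U_0,V_0)$ therefore has residual at most $e^{Cn_0}1000^{-n}$, and so does the minimiser.
At the nodes,
\[
UV_0-U_0V=V_0(U-\tilde g_iV)-V(U_0-\tilde g_iV_0)
\]
obeys a bound of the same form.
A polynomial of degree $n+m$ that is bounded by one at these nodes is at most $C\,100^{n+m}$ on $|\zeta|\le20$.
This follows from the logarithmic Lebesgue constant of the nodes and Bernstein's growth inequality.
We conclude that
\begin{equation}\label{eq:fit}
|U/V-g|\le\frac{e^{Cn_0}10^{-n}}{|VV_0|}\qquad\text{for }|\zeta|\le20 .
\end{equation}

Write $V=\alpha\prod_i(\zeta-a_i)$. The normalisation gives $|\alpha|\prod_i\max(1,|a_i|)\ge2^{-m}$.
If $|\zeta|\le20$ and $\zeta$ has distance at least $\theta\le1$ from the roots, then $|\zeta-a_i|\ge\frac\theta{40}\max(1,|a_i|)$.
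Hence $|V(\zeta)|\ge(\theta/80)^m$, and the same holds for $V_0$.

\subsubsection{Counting the zeros}

Draw a square grid of side $\delta=M^{-55}$ with an independent uniform shift.
Except with probability $CM^{-2}$, its lines stay at distance $\delta M^{-3}$ from the roots of $F(b,\cdot)$ and of both fitted denominators.
The error \eqref{eq:fit} is then negligible on the grid lines.
For each cell that meets $\{|\zeta|\le16\}$, with centre $\gamma$, the fits therefore determine the following integrals around the cell up to negligible error:
\begin{align*}
I_1&=\frac1{2\pi i}\oint A\,\dd\zeta=-\sum_j\partial_uz_j,\\
I_2&=\frac1{2\pi i}\oint(\zeta-\gamma)B\,\dd\zeta=-\sum_j\big[(\partial_uz_j)^2+(z_j-\gamma)\partial_u^2z_j\big].
\end{align*}
The sums run over the $k_\gamma$ roots in the cell.
If $k_\gamma=0$, then $I_1=0$.
Otherwise, let $v$ be the velocity of one of these roots.
By Lemma~\ref{lem:motion}, $|v|\ge M^{-38}$ and $\Lambda\delta/|v|\le M^{-4}$, so
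\[
I_1=-k_\gamma v\,(1+O(M^{-4})),\qquad I_2=-k_\gamma v^2(1+O(M^{-4})).
\]
The estimator declares the cell empty if the computed $|I_1|$ is below $M^{-38}/2$.
Otherwise it rounds $-I_1^2/I_2$ to the nearest integer.
Since $k_\gamma\le M$, it recovers every $k_\gamma$ exactly.

\subsubsection{Integrating the remainder}

Let $\mathcal Z$ be the multiset of roots in these cells, and put
\[
\psi(\zeta)=\partial_\zeta\log F(b,\zeta)-\sum_{z\in\mathcal Z}\frac1{\zeta-z}=\sum_{z_j\notin\mathcal Z}\frac1{\zeta-z_j}.
\]
This function is holomorphic and bounded by $N$ on $|\zeta|\le15$.
Let $(\tau_i,\omega_i)$ be the Gauss--Legendre nodes and weights on $[0,1]$, with $J=\lceil2\log M\rceil$.
By (Q), this rule integrates $\psi$ with error $O(M^{-4})$.

At each node, use $d+1$ evaluations and finite differences of step $2^{-N/2}$ to compute
\[
\tfrac{wD}2\big(\Delta_b\log f+\|\nabla_b\log f\|^2\big).
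\]
By Lemma~\ref{lem:local} and \eqref{eq:taylor}, the result $\widehat G_i$ equals $\partial_\zeta\log F(b,\tau_i)$ up to negligible error.
The output of FZE is the real part of
\[
\sum_\gamma k_\gamma\int_0^1\frac{\dd\zeta}{\zeta-\gamma}
+\sum_{i=1}^J\omega_i\Big[\widehat G_i-\sum_\gamma\frac{k_\gamma}{\tau_i-\gamma}\Big].
\]
All roots have distance at least $1/M$ from $[0,1]$.
Replacing the cell centres by the true roots therefore changes this expression by $O(N\delta M^2)$.
So the output is $\int_0^1\partial_\zeta\log F\,\dd\zeta+O(M^{-4})$.
By \eqref{eq:taylor} and \eqref{eq:goal}, it is $\log f(0,1)+O(M^{-2})$.

The failure probabilities sum to less than $1/M$.
The number of evaluations is $2(n+m+1)+(d+1)J=O((d+P)\log M)$, and their offsets depend only on $b$ and $u$. \qed

\subsection{Proof of Theorem~\ref{thm:perfect}}

Put $t_k=(1+w_0)^k$, and let $T=t_K$ be the first term that is at least $R^2/\eps$. Then $K=O(L)$.
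At $y=x$ and any $t\ge1$,
\[
\E e^{\|W\|^2/4}=\frac{\E_\pi e^{-\|x-X\|^2/4t}}{\E_\pi e^{-\|x-X\|^2/2t}}\le e^S .
\]
Since $2\rho w_0=1/50$, each window $(x,t_k,w_0)$ is $(D,2D)$-regular with $D=d+S+100$.
Apply Proposition~\ref{prop:window} to all $K$ windows with $M=\max(C,D^2,2K/\eps)$.
With probability at least $1-\eps$, the sum of the outputs is within $\eps/2$ of $\log p_T(x)-\log p_1(x)$.
Finally, Jensen's inequality gives
\begin{equation}\label{eq:terminal}
0\le-\tfrac d2\log(2\pi T)-\log p_T(x)\le\frac{R^2}{2T}\le\frac\eps2 .
\end{equation}
Each window costs $O(DL)$ evaluations, including $O(L)$ divergences. \qed

\subsection{Proof of Theorem~\ref{thm:imperfect}}

Put $w=w_0\sqrt{P/d}$, $D=4d$ and $M=e^L$.
Let $t_k=(1+w)^k$, and let $T=t_K$ be the first term that is at least $CR^2/\eps^2$.
Then $K=O(L\sqrt{d/P})$, and $M\ge\max(D^2,10^4K/\eps)$ if the constant in $L$ is large.
Simulate the noising chain $Y_0=x$, $Y_{k+1}=Y_k+\sqrt{wt_k}\,Z_k$, so that $Y_k\sim p_{t_k}$. We use
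\begin{equation}\label{eq:stair}
\log p_1(x)=\log p_T(Y_K)-\sum_{k<K}\log\frac{p_{t_{k+1}}(Y_k)}{p_{t_k}(Y_k)}-\sum_{k<K}\log\frac{p_{t_{k+1}}(Y_{k+1})}{p_{t_{k+1}}(Y_k)} .
\end{equation}

\emph{Change of measure.}
Let $q$ be the law of $X+\sqrt{t'}Z+v$, where $|t'/t-1|\le w$, $\|v\|^2\le t/2$, and $v$ is independent of $(X,Z)$.
Convexity and the Gaussian integral give
\begin{equation}\label{eq:chi}
\int q^2/p_t\le e\,(1-w^2)^{-d/2}\le e^P .
\end{equation}

\emph{Terminal term.}
Convexity gives $\kappa:=\mathrm{KL}(p_T\|\varphi_T)\le R^2/(2T)$.
By Pinsker's inequality, $\E_{p_T}|\log(p_T/\varphi_T)|\le\kappa+\sqrt{2\kappa}$.
So $\log\varphi_T(Y_K)$ is within $\eps/4$ of the first term of \eqref{eq:stair} with probability $0.999$.

\emph{Steps in time.}
After averaging over $y\sim p_t$, the vector $W$ is standard Gaussian.
The two expectations in \eqref{eq:regular} thus have means $2^{d/2}$ and at most $2e^{8\rho^2dw^2}\le e^P$, respectively.
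By Markov's inequality, $(Y_k,t_k,w)$ is $(D,2P)$-regular except with probability $e^{-3d}+e^{-P}$.
Proposition~\ref{prop:window} then gives the first sum in \eqref{eq:stair} to error $K/M$, using $O(KdL)$ evaluations.

\emph{Steps in space.}
Each term of the second sum is a line integral of $s_{t_{k+1}}$.
Split the segment into $\lceil Cd\rceil$ equal pieces.
Each endpoint $y$ of a piece has law $p_{t'}$ for some $t'\in[t_k,t_{k+1}]$.
By \eqref{eq:chi} and Cauchy--Schwarz, $(y,t_{k+1},0)$ is $(D,1)$-regular except with probability $e^{-d}$.
Lemma~\ref{lem:local}(iii) then shows that $\log p_{t_{k+1}}-\log p_{t_{k+1}}(y)$ is holomorphic and bounded by one within distance $c\sqrt{t_{k+1}/D}$ of $y$.
Also $\|Z_k\|\le3\sqrt d$ except with probability $e^{-d}$, in which case each piece is shorter than an eighth of this distance.
By (Q), $O(L)$ nodes per piece give total error $\eps/4$.
This again uses $O(KdL)$ evaluations.

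\emph{Score error.}
Every evaluation point has a law covered by \eqref{eq:chi}.
By Cauchy--Schwarz, its error $\sqrt t\,\|\hat s_t-s_t\|$ has mean at most $e^{P/2}\esc$.
Take the constant in the assumption on $\esc$ large.
By Markov's inequality and a union bound, with probability $0.999$ all errors are within the tolerance of Proposition~\ref{prop:window}, and they change the line integrals by at most $\eps/4$ in total.
Since $d\ge P\ge L$, all the failure probabilities sum to less than $0.01$. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

Let $\Gamma$ be a uniformly random orthogonal projection of rank $r\in\{\lfloor d/2\rfloor,\lfloor d/2\rfloor+1\}$, and let $\pi=\gN(0,\Gamma)$.
The score $s_t(y)=-y/t+\Gamma y/(t(1+t))$ can be computed from one product with $\Gamma$.
So can the test point $x=Z+(\sqrt2-1)\Gamma Z$, where $Z$ is a known standard Gaussian vector. Moreover,
\[
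\log p_1(x)=-\tfrac d2\log2\pi-\tfrac12\|Z\|^2-\tfrac r2\log2 .
\]
An estimate with error $0.1$ therefore identifies $r$.

Suppose that after $j$ products we know $\Gamma$ on an invariant subspace of dimension $2j$, on which it has rank $j$, and that $\Gamma$ is conditionally uniform on the complement.
We may assume that the next query is a unit vector $y$ in the complement. Then
\[
\Gamma y=\alpha y+\sqrt{\alpha(1-\alpha)}\,y',\qquad\alpha\sim\mathrm{Beta}\Big(\frac{r-j}2,\frac{d-r-j}2\Big),
\]
where $y'$ is an independent uniform unit vector of the complement orthogonal to $y$.
The span of $y$ and $y'$ is invariant and carries rank one.
By rotation invariance, the hypothesis holds again for $j+1$.

Only the law of $\alpha$ depends on $r$.
The two Beta laws have parameters that differ by $(\frac12,-\frac12)$.
For $j\le d/4$, their relative entropy is a second-order Taylor remainder of the log-gamma function at arguments of order $d$, and is therefore $O(1/d)$.
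By the chain rule and Pinsker's inequality, $n\le d/4$ products give total variation distance $O(\sqrt{n/d})$ between the two transcripts.
Success with probability $2/3$ requires $n\ge cd$. \qed

\subsection{Proof of Theorem~\ref{thm:bounded}}

Translate so that $x=0$, and put $T=R^2/\eps$.
For $t\in\{1,T\}$, let $\kappa_t(\lambda)=\log\E e^{\lambda u\cdot X}$ under the posterior proportional to $\varphi_t\pi$.
Then $\kappa_t'(\lambda)=u\cdot\mu_t(\lambda tu)$, which costs one evaluation.
Let $\E^\lambda$ denote expectation under the law proportional to $e^{\lambda u\cdot a}\pi(\dd a)$.
Since $p_t(0)e^{\kappa_t(\lambda)}=\int\varphi_t(a)e^{\lambda u\cdot a}\pi(\dd a)$, we have
\begin{equation}\label{eq:finite}
\log\frac{p_1(0)}{p_T(0)}=\log\frac{\E^\lambda\varphi_1(X)}{\E^\lambda\varphi_T(X)}+\kappa_T(\lambda)-\kappa_1(\lambda).
\end{equation}
Letting $\lambda\to\infty$ proves \eqref{eq:escape}.
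For the algorithm, put $M=CdRH/\eps$, draw $u\sim\gN(0,I)$, and use \eqref{eq:finite} at $\lambda_\star=M^{14}$.
Abort if $\|u\|>M$, which has probability at most $1/M$.

\emph{The tilted law is nearly a point.}
Let $h(u)$ be the maximum of $u\cdot a$ over the support, and put $\eta=M^{-5}$.
The function $h$ is convex and $R$-Lipschitz, so its Gaussian smoothing has second derivatives at most $R$.
The second differences $\sigma_i=h(u+\eta e_i)+h(u-\eta e_i)-2h(u)$ are thus nonnegative, with mean at most $R\eta^2$.
With probability at least $1-1/M$, all of them are at most $M^2\eta^2$.
If two support points $a,a'$ lie in the cap $\{u\cdot a\ge h(u)-\eta^2\}$, then $\eta|a_i-a'_i|\le\sigma_i+2\eta^2$.
So the cap has diameter at most $2\sqrt d\,M^{-3}$.

The ball of radius $M^{-15}$ about a maximiser has mass at least $M^{-16H}$.
Hence, at $\lambda_\star$, the tilted mass outside the cap is at most $e^{1-M^4}M^{16H}$.
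This stays below $e^{-M^3}$ after any reweighting by factors in $[e^{-R^2/2},1]$.
The point $\hat a=\mu_1(\lambda_\star u)$ is therefore within $3\sqrt d\,M^{-3}$ of every point of the cap.
As $\log\varphi_t$ is $R$-Lipschitz on $B(0,R)$,
\[
\log\E^{\lambda_\star}\varphi_t(X)=\log\varphi_t(\hat a)+O(M^{-2}).
\]

\emph{The integrals need few intervals.}
Fix $\kappa=\kappa_t$. The same small ball gives
\[
\int_0^{3\lambda_\star}\lambda\kappa''(\lambda)\,\dd\lambda\le3\lambda_\star h(u)-\kappa(3\lambda_\star)\le\Theta:=3+16H\log M+R^2/2 .
\]
Call an interval with midpoint $\lambda$ and length $\ell$ \emph{flat} if $40\ell\,[\kappa'(\lambda+40\ell)-\kappa'(\lambda-40\ell)]\le1$.
This can be tested with two evaluations.
On a flat interval, let $\xi$ be $u\cdot X$ centred under the posterior tilted by $\lambda$.
Convexity of $\kappa$ gives $\E e^{\pm40\ell\xi}\le e$, and hence $\E e^{4\ell|\xi|}\le(2e)^{1/10}<3/2$.
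Thus $\kappa(\lambda+z)-\kappa(\lambda)-z\kappa'(\lambda)$ is holomorphic and bounded by one on $|z|\le4\ell$.
By (Q), $O(L)$ nodes integrate $\kappa'$ over the interval to error $M^{-5}$.

The interval $[0,M^{-3}]$ is flat, because $|\kappa'|\le RM$.
Divide the rest of $[0,\lambda_\star]$ into $O(L)$ blocks, each contained in some $[\lambda_0,2\lambda_0]$, and bisect intervals until all are flat.
At depth $j\ge7$, the ranges tested in one block lie in $[\lambda_0/2,3\lambda_0]$ and cover each point at most $81$ times.
On that range $\kappa'$ increases by at most $2\Theta/\lambda_0$.
So at most $\min(2^j,C\Theta2^{-j})$ intervals at depth $j$ are not flat.
Summing over $j$ gives $O(\sqrt\Theta)$ intervals per block.

The total cost is $O(\sqrt\Theta L^2)$, and the total error in \eqref{eq:finite} is $O(M^{-2})$.
Together with \eqref{eq:terminal}, this proves the theorem. \qed

\end{document}
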